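# An Optimal Berry–Esseen Theorem For Orthogonal Monte Carlo On The Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error of *UnifOrtho*, the quadrature that averages a function on $\mathbb S^{d-1}$ over the columns of independent Haar orthogonal matrices. It is a standard way to compute the sliced Wasserstein distance in large dimensions. Petrovic, Bardenet and Desolneux (2026) gave its exact variance. We go from the variance to the distribution. For every square-integrable integrand, the error with $N$ nodes satisfies the same Berry–Esseen bound as a mean of $N$ independent variables, once the quadratic part of the integrand is removed. The constant is universal and no smoothness is needed. Under a third moment the rate is $N^{-1/2}$, even when all the nodes come from one matrix, and the bound is optimal for every $d\ge3$ and every number of matrices. As $d\to\infty$, Lindeberg's condition is necessary and sufficient for asymptotic normality. Under a Bernstein condition, we also obtain Gaussian tails with a vanishing relative error. The main tool extends the pair correlations behind the variance formula to correlations of all orders.

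## 1 Introduction

Orthogonality is one of the cheapest ways to make random quadrature nodes on the sphere repel each other. The *UnifOrtho* estimator $\hat I_N$ of Rowland et al. (2019) draws $n$ independent Haar matrices from $O(d)$ and averages the integrand $f$ over their $N=nd$ columns. A prominent application is the sliced Wasserstein distance, for which Sisouk et al. (2025) and Petrovic et al. (2026) both recommend it in large dimensions.

The second moment of this estimator is well understood. The main theoretical result of Petrovic et al. (2026, Section 5) expresses $\operatorname{Var}\hat I_N$ through the spherical harmonic coefficients of $f$. Clément and Steinerberger (2026) give such a formula for any randomly rotated configuration. A variance alone, however, only yields Chebyshev error bars. Applying the classical Berry–Esseen theorem to the $n$ independent matrices gives at best the rate $\sqrt{d/N}$. This says nothing when the budget allows one or a few matrices, as often happens when $d$ is large.

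Our main contribution removes this loss. Let $I$ be the integral of $f$, let $f_*$ be $f$ minus its harmonic components of degrees $0$ and $2$, and let $\Phi$ be the standard normal distribution function. We prove that, for all $d\geq 3$ and $n\ge1$,

$$
\sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{\hat I_N-I}{\sqrt{\operatorname{Var}\hat I_N}}\le x\right)-\Phi(x)\right|\le \frac{C}{\sqrt N}\,\frac{\|f_*\|_3^3}{\|f_*\|_2^3},\tag{1}
$$

with a universal constant $C$. Theorem 5 is more general. It only assumes square integrability, and it allows a different integrand at each node, which covers weights and incomplete matrices. To our knowledge, even a central limit theorem for a single matrix was not available in the literature for general integrands. We complement (1) with a matching lower bound, a converse, and tail estimates.

Section 2 sets the notation and reviews earlier work. Section 3 proves the correlation inequalities, and Section 4 derives the results on the distribution of the error. Section 5 applies them to the sliced Wasserstein distance, and Section 6 is a discussion. Two facts on spherical harmonics are proved in the appendix.

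## 2 Orthogonal Monte Carlo

Throughout, $d\ge3$. The letters $C,c$ and the notation $O(\cdot)$ refer to positive universal constants, which may change from line to line. Integrals and norms $\|\cdot\|_r$ are taken against the uniform probability measure on $\mathbb S^{d-1}$. We write $\mathcal H_\ell$ for the spherical harmonics of degree $\ell$, $P_\ell$ for the orthogonal projection onto $\mathcal H_\ell$, and $(x)_m=x(x+1)\cdots(x+m-1)$.

### 2.1 Orthogonal sums

We call *frame* the list $X_1,\dots,X_d$ of columns of a Haar matrix in $O(d)$. Every $q\in\mathcal H_2$ is a traceless quadratic form, so

$$\sum_{j=1}^d q(X_j)=0.\tag{2}$$

**Definition 1 (Orthogonal sum).** Let $(X_{a,j})_{j\le d}$, for $1\le a\le n$, be independent frames, and let $f_{a,j}\in L^2$ be real. The associated *orthogonal sum* and *reduced functions* are

$$S=\sum_{a,j}f_{a,j}(X_{a,j}),\qquad \tilde f_{a,j}=f_{a,j}-P_0f_{a,j}-\frac1d\sum_{l=1}^dP_2f_{a,l}.$$

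A family $f_1,\dots,f_d$ is *reduced* if each $f_j$ is centered and $\sum_jP_2f_j=0$.

Reduction is the orthogonal projection of $(L^2)^d$ onto the reduced families. By (2), $S-\mathbb ES=\sum_{a,j}\tilde f_{a,j}(X_{a,j})$. *UnifOrtho* corresponds to $f_{a,j}=f/N$, in which case $\tilde f_{a,j}=f_*/N$.

We often use the following standard inequalities, proved in Appendix A.1 for complex-valued functions:

$$\|q\|_r\le(r-1)\|q\|_2\quad(q\in\mathcal H_2,\ r\ge2),\qquad \|P_2g\|_2\le2\|g\|_{3/2}.\tag{3}$$

### 2.2 Pair correlations

The Funk transform $\mathcal Fg(x)=\mathbb E[g(X_2)\mid X_1=x]$ is a contraction of every $L^r$. It vanishes on odd functions and acts on $\mathcal H_{2m}$ as multiplication by $(-1)^m\lambda_{2m}$, where

$$\lambda_{2m}=\frac{(1/2)_m}{((d-1)/2)_m}$$

decreases in $m$; see Goldstein et al. (2017) or Petrovic et al. (2026). The variance formula of the latter reads

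$$\operatorname{Var}\hat I_N=\frac1N\Big(\|f-I\|_2^2+(d-1)\sum_{m\ge1}(-1)^m\lambda_{2m}\|P_{2m}f\|_2^2\Big).\tag{4}$$

We need two further consequences of this spectrum. For families $u,w$ of $d$ centered complex functions in $L^2$, define the symmetric bilinear form

$$Q(u,w)=\sum_{j\ne l}\mathbb E[u_j(X_j)w_l(X_l)]=\sum_{j\ne l}\int w_l\,\mathcal Fu_j.$$

**Proposition 2.** *For a real reduced family, let $s^2=\sum_j\|f_j\|_2^2$ and $V=\operatorname{Var}\sum_jf_j(X_j)$. Then*

$$\tfrac38s^2\le V\le\tfrac74s^2,\qquad |V-s^2|\le3s^2/d.\tag{5}$$

*Moreover, for all centered families $u,w$,*

$$|Q(u,w)|\le C\Big(\sum_j\|u_j\|_3^3\Big)^{1/3}\Big(\sum_j\|w_j\|_{3/2}^{3/2}\Big)^{2/3}.\tag{6}$$

**Proof:** Write $f_j=\bar f+g_j$ with $\sum_jg_j=0$. Then $s^2=d\|\bar f\|_2^2+\sum_j\|g_j\|_2^2$ and

$$V-s^2=Q(f,f)=d\,\langle\bar f,(d-1)\mathcal F\bar f\rangle-\sum_j\langle g_j,\mathcal Fg_j\rangle.$$

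The function $\bar f$ is orthogonal to $\mathcal H_0\oplus\mathcal H_2$. On such functions, the spectrum of $(d-1)\mathcal F$ lies in $[-\frac{15}{(d+1)(d+3)},\frac3{d+1}]$. On centered functions, the spectrum of $-\mathcal F$ lies in the smaller interval $[-\frac3{d^2-1},\frac1{d-1}]$. This gives (5).

The operator $\mathcal F(\mathrm{Id}-P_0-P_2)$ has norm $\lambda_4=3/(d^2-1)$ on $L^2$. By (3), its norm on $L^6$ is at most $7$. By the Riesz–Thorin theorem, its norm on $L^3$ is at most $\sqrt{7\lambda_4}\le C/d$. Since $\mathcal FP_2=-P_2/(d-1)$, another use of (3) gives $\|\mathcal FU\|_3\le C\|U\|_3/d$ for every centered $U$. Taking $U=\sum_ju_j$, we get

$$\sum_l\|\mathcal F(U-u_l)\|_3^3\le C\sum_j\|u_j\|_3^3.$$

As $Q(u,w)=\sum_l\int w_l\,\mathcal F(U-u_l)$, Hölder's inequality yields (6). $\square$

### 2.3 Existing results beyond the variance

Lin et al. (2020) give exponential bounds for orthogonal Monte Carlo when the integrand depends on one linear form. Concentration of measure on the orthogonal group (Meckes, 2019) handles Lipschitz integrands, with the Lipschitz constant in place of the standard deviation. For linear $f_j$, Meckes (2008) proves a normal approximation in total variation at rate $1/d$, which is stronger than our bound in that special case. The closest model for Theorem 5 is the theorem of Bolthausen (1984), where a random permutation plays the role of the frame.

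We rely on a Brascamp–Lieb inequality of Barthe et al. (2011, Proposition 9), which extends work of Carlen et al. (2004). If $E_1,\dots,E_k$ are the spans of disjoint sets of columns of a Haar matrix, and $F_1,\dots,F_k\ge0$ are measurable, then

$$\mathbb E\prod_{j=1}^kF_j(E_j)\le\prod_{j=1}^k\big(\mathbb E\,F_j(E_j)^2\big)^{1/2}.\tag{7}$$

They state it on $SO(d)$. It holds on $O(d)$ too, since changing the sign of a column changes no span.

## 3 New correlation inequalities

### 3.1 Correlations of all orders

Applied to single columns, (7) shows no decay of correlations. We obtain decay by first averaging each column over a block of otherwise unused columns. For $1\le b\le d$, define the seminorm

$$\|g\|_{(b)}^2=\sum_{m\ge0}\rho_m(b)\|P_{2m}g\|_2^2,\qquad\rho_m(b)=\lambda_{2m}\frac{((d-b)/2)_m}{(b/2)_m}.$$

**Proposition 3.** *Let $g_1,\dots,g_k\in L^2$ be complex, and let $b_1,\dots,b_k$ be positive integers with sum at most $d$. Then*

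$$\Big|\mathbb E\prod_{j=1}^kg_j(X_j)\Big|\le\prod_{j=1}^k\|g_j\|_{(b_j)}.$$

**Proof:** The product is integrable, by (7) applied to $F_j(\mathbb Rx)=|g_j(x)|+|g_j(-x)|$. Choose disjoint sets of columns of sizes $b_1,\dots,b_k$, the $j$-th of which contains $X_j$, and call their spans $E_1,\dots,E_k$. Let $Rg(E)$ be the mean of $g$ over the unit sphere of a subspace $E$.

Multiplying each block of columns on the right by an independent Haar element of $O(b_j)$ preserves the law of the frame and all the spans. Averaging over these elements gives

$$\mathbb E\prod_jg_j(X_j)=\mathbb E\prod_jRg_j(E_j).$$

Now apply (7), and use $\mathbb E|Rg_j(E_j)|^2=\|g_j\|_{(b_j)}^2$, which is proved in Appendix A.2. $\square$

Since $\rho_m(b)\rho_m(d-b)=\lambda_{2m}^2$, equality holds when $k=2$, $b_1+b_2=d$, and $g_1=g_2$ is a real element of $\mathcal H_{2m}$. The case $k=2$ thus recovers the size of every coefficient in (4).

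We also have $\rho_m(b)\le(1/2)_m/(b/2)_m$, and the right-hand side is nonincreasing in $m$. For centered $h$, it follows that

$$\|h\|_{(b)}^2\le\frac{\|P_2h\|_2^2}{b}+\frac{3\|h-P_2h\|_2^2}{b(b+2)}\le\frac{\|h\|_2^2}{b}.\tag{8}$$

With $b_j=\lfloor d/k\rfloor$, the $k$-point correlation of unit-norm functions orthogonal to $\mathcal H_0\oplus\mathcal H_2$ is therefore at most $(2\sqrt3\,k/d)^k$. Up to a factor $C^k$, this offsets the number $\binom dk$ of choices of $k$ columns.

### 3.2 Approximate factorization

We now sum over all sets of columns. The individual functions may have quadratic parts, as long as these nearly cancel in the sum. This use of cancellation is related to bounds on elementary symmetric polynomials of centered variables (Gopalan and Yehudayoff, 2014), and to their application to random permutations by Han and Niles-Weed (2024).

**Proposition 4.** *Let $h_1,\dots,h_d\in L^2$ be complex and centered, and let $\alpha_1,\dots,\alpha_d\in\mathbb C$ have modulus at most $1$. Set*

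$$\varepsilon^2=\frac1d\sum_j\|h_j\|_2^2,\qquad\delta^2=\frac1d\Big\|\sum_jP_2h_j\Big\|_2^2,\qquad A=\exp\sum_j\Big(|\alpha_j|-1+\frac{|1-\alpha_j|^2}8\Big).$$

*Write $\mathbb E\prod_j(\alpha_j+zh_j(X_j))=\sum_{k=0}^dT_kz^k$, so that $T_0=\prod_j\alpha_j$ and $T_1=0$. If $\varepsilon\le1/64$, then for $m\in\{2,3\}$,*

$$\sum_{k\ge m}|T_k|\le CA\,(\varepsilon^m+\delta^m)\,e^{C\delta^2}.$$

**Proof:** We may assume $\varepsilon>0$. Fix $2\le k\le d$ and let $b=\lfloor d/k\rfloor\ge d/(2k)$. Put $H=\sum_jh_j$, $r_0=\|H\|_{(b)}$, $r_j=\|h_j\|_{(b)}$, and $\omega=\varepsilon+\delta/\sqrt k$. By (8) and $\|H\|_2\le d\varepsilon$,

$$\sum_{j=1}^dr_j^2\le2k\omega^2,\qquad r_0\le\sqrt{2k}\,\delta+2\sqrt3\,k\varepsilon\le2\sqrt3\,k\omega.\tag{9}$$

Consider homogeneous polynomials of degree $k$ in commuting indeterminates $y_1,\dots,y_d$. Define a linear functional on them by

$$y_{j_1}\cdots y_{j_k}\longmapsto\mathbb E[h_{j_1}(X_1)\cdots h_{j_k}(X_k)],$$

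where indices may repeat. It is well defined because the columns are exchangeable. It sends the degree-$k$ part of $\prod_j(\alpha_j+y_j)$ to $T_k$. Let $y_0=\sum_{j=1}^d y_j$. By multilinearity and Proposition 3, the image of $\prod_{j=0}^dy_j^{l_j}$, where $\sum_{j=0}^d l_j=k$, has modulus at most $\prod_{j=0}^dr_j^{l_j}$.

As formal power series,

$$\prod_{j=1}^d(\alpha_j+y_j)=e^{y_0}\prod_{j=1}^d(\alpha_j+y_j)e^{-y_j},\qquad(\alpha+y)e^{-y}=\sum_{l\ge0}(\alpha-l)\frac{(-y)^l}{l!}.$$

Set $M_\alpha(x)=\sum_{l\ge0}|\alpha-l|x^l/l!$. Bounding the terms of degree $k$ one by one gives, for every $x>0$,

$$|T_k|\le x^{-k}e^{xr_0}\prod_{j=1}^dM_{\alpha_j}(xr_j).\tag{10}$$

Let $|\alpha|\le1$. For $0\le x\le1$,

$$M_\alpha(x)\le|\alpha|+|1-\alpha|x+3x^2\le|\alpha|+|1-\alpha|^2/8+5x^2.$$

For $x\ge1$, we have $M_\alpha(x)\le(1+x)e^x\le e^{5x^2-1}$. In both cases,

$$M_\alpha(x)\le\exp\big(|\alpha|-1+|1-\alpha|^2/8+5x^2\big).$$

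Take $x=1/(8\omega)$ in (10) and use (9). Since $\sqrt3/4+10/64<\log2$,

$$|T_k|\le A(16\omega)^k\le A\Big((32\varepsilon)^k+\frac{(32\delta)^k}{\sqrt{k!}}\Big).$$

Finally, sum over $k\ge m$. The first series is geometric. For the second, the Cauchy–Schwarz inequality gives $\sum_{k\ge m}x^k/\sqrt{k!}\le\sqrt2\,x^me^{x^2}$. $\square$

## 4 On the distribution of the *UnifOrtho* estimator

### 4.1 Normal approximation

**Theorem 5.** *Let $d\ge3$ and $n\ge1$. Let $S$ be an orthogonal sum with variance $V>0$, and let $Z=(S-\mathbb ES)/\sqrt V$. Then*

$$\sup_{x\in\mathbb R}|\mathbb P(Z\le x)-\Phi(x)|\le C\mathcal L,\qquad\mathcal L=\sum_{a,j}\int\min\left(\frac{\tilde f_{a,j}^2}{V},\frac{|\tilde f_{a,j}|^3}{V^{3/2}}\right).$$

*In particular, (1) holds whenever $f\in L^3$ and $f_*\ne0$.*

**Proof:** The last assertion follows from the first and (5). We prove the first in three steps.

*Step 1: the characteristic function of one frame.* Let $f_1,\dots,f_d\in L^3$ be a real reduced family, not normalized in any way. In this step $S=\sum_jf_j(X_j)$ and $V=\operatorname{Var}S$. Put $v_j=\|f_j\|_2^2$, $\beta_j=\|f_j\|_3^3$, $s^2=\sum_jv_j$ and $\beta=\sum_j\beta_j$. We claim that

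$$\big|\mathbb Ee^{\mathrm iS}-e^{-V/2}\big|\le C\beta\,e^{-s^2/8+C\beta}.\tag{11}$$

Let $c_0=64^{-3}$. If $\beta>c_0\max(1,s^2)$, the right-hand side exceeds $2$ as soon as $C\ge2/c_0$. We therefore assume $\beta\le c_0\max(1,s^2)$.

We apply Proposition 4 with $\alpha_j=\int e^{\mathrm if_j}$ and $h_j=e^{\mathrm if_j}-\alpha_j$, so that $\mathbb Ee^{\mathrm iS}=\sum_kT_k$. The usual Taylor bounds for a characteristic function give

$$|1-\alpha_j|\le\min(v_j/2,\sqrt{v_j}),\qquad|\alpha_j|^2\le1-v_j+\tfrac43\beta_j,\qquad|\alpha_j-e^{-v_j/2}|\le\beta_j.$$

Hence $|\alpha_j|-1\le-v_j/2+\beta_j$, and $A\le e^{-3s^2/8+\beta}$. Both $|\alpha_j|$ and $e^{-v_j/2}$ are at most $e^{-v_j/2+\beta_j}$. This last quantity is at least $1/2$, because $\beta_j\ge v_j^{3/2}$. Telescoping the product thus gives

$$|T_0-e^{-s^2/2}|\le2\beta e^{-s^2/2+\beta}.\tag{12}$$

Since the family is reduced,

$$\sum_jP_2h_j=\sum_jP_2(e^{\mathrm if_j}-1-\mathrm if_j).\tag{13}$$

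By (3), the $j$-th term on the right has $L^2$ norm at most $\|f_j\|_3^2$. Hölder's inequality gives $s^2\le\sum_j\|f_j\|_3^2\le d^{1/3}\beta^{2/3}$. Altogether,

$$s^3\le\sqrt d\,\beta,\qquad\varepsilon^2\le s^2/d,\qquad\delta\le d^{-1/6}\beta^{2/3}.\tag{14}$$

Suppose first that $s\ge1$, so that $\beta\le c_0s^2$. By (14),

$$\varepsilon^2\le s^2/d\le\beta^2/s^4\le\min(c_0^2,\beta),\qquad\delta^2\le\beta^2/s^2\le\beta.$$

Proposition 4 with $m=2$ yields $|\mathbb Ee^{\mathrm iS}-T_0|\le C\beta e^{-3s^2/8+C\beta}$. By (5),

$$|e^{-V/2}-e^{-s^2/2}|\le\frac{3s^2}{2d}e^{-3s^2/16}\le2\beta e^{-3s^2/16}.$$

Together with (12), these two bounds prove (11).

Suppose now that $s<1$, so that $\beta\le c_0$. By (14), $\varepsilon^3\le\beta$ and $\delta^3\le\beta$. Proposition 4 with $m=3$ yields $\mathbb Ee^{\mathrm iS}=T_0+T_2+O(\beta)$. Here $|\alpha_j|\ge1/2$, and $T_2=\frac12T_0Q(g,g)$ with $g_j=h_j/\alpha_j$. We have $\|g_j+\mathrm if_j\|_3\le5\|f_j\|_3$. Moreover, the identity

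$$\alpha_j(g_j-\mathrm if_j)=(e^{\mathrm if_j}-1-\mathrm if_j)+(1-\alpha_j)(1+\mathrm if_j)$$

shows that $\|g_j-\mathrm if_j\|_{3/2}\le3\|f_j\|_3^2$. By (6),

$$|Q(g,g)+Q(f,f)|=|Q(g+\mathrm if,g-\mathrm if)|\le C\beta.$$

Since $Q(f,f)=V-s^2$, we obtain from (12) that

$$\mathbb Ee^{\mathrm iS}=e^{-s^2/2}\Big(1-\frac{V-s^2}2\Big)+O(\beta)=e^{-V/2}+O(\beta).$$

The last equality uses $(V-s^2)^2\le9s^4/d^2\le9\beta$. This completes the proof of (11).

*Step 2: third moments.* Return to $n$ frames. We may assume that the families are reduced and that $V=1$. Suppose that all the functions are in $L^3$. Let $S_a,V_a,s_a,\beta^{(a)}$ be the quantities of Step 1 for frame $a$, and let $\beta=\sum_a\beta^{(a)}$.

Apply (11) to the functions $tf_{a,j}$, and put $D_a=\exp(-t^2s_a^2/8+C_1|t|^3\beta^{(a)})$. For a large enough universal $C_1$, (5) and (11) show that $\mathbb Ee^{\mathrm itS_a}$ and $e^{-t^2V_a/2}$ both have modulus at most $D_a$, and that they differ by at most $C|t|^3\beta^{(a)}D_a$. Since $\sum_as_a^2\ge4/7$, telescoping over the frames gives

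$$\big|\mathbb Ee^{\mathrm itS}-e^{-t^2/2}\big|\le C\beta|t|^3e^{-t^2/28}\qquad\text{for }|t|\le t_0=\frac1{28C_1\beta}.$$

Esseen's smoothing inequality (Feller, 1971, Section XVI.3) then yields

$$\sup_x|\mathbb P(S\le x)-\Phi(x)|\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\mathbb Ee^{\mathrm itS}-e^{-t^2/2}|}{|t|}\,\mathrm dt+\frac C{t_0}\le C\beta.$$

*Step 3: truncation.* Keep the families reduced and $V=1$, but only assume square integrability. We may assume that $\mathcal L$ is below a small universal constant. Let $u_{a,j}=f_{a,j}\mathbf 1_{|f_{a,j}|\le1}$ and $w_{a,j}=f_{a,j}-u_{a,j}$, with orthogonal sums $S_u$ and $S_w$. Then

$$\mathcal L=\sum_{a,j}\big(\|u_{a,j}\|_3^3+\|w_{a,j}\|_2^2\big).$$

Each value of $|w_{a,j}|$ is either zero or greater than $1$. Consequently $\mathbb P(S\ne S_u)\le\mathcal L$ and $|\mathbb ES_u|=|\mathbb ES_w|\le\mathcal L$. By (5), $\operatorname{Var}S_w\le\frac74\mathcal L$.

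The diagonal terms of $\operatorname{Cov}(S_u,S_w)$ add up to $\sum_{a,j}(\int w_{a,j})^2\le\mathcal L$. For the other terms, apply (6) in each frame to the centered versions of $u$ and $w$. Since $|w_{a,j}|^{3/2}\le w_{a,j}^2$, these terms add up to $O(\mathcal L)$. Therefore $\operatorname{Var}S_u=1+O(\mathcal L)$.

By (3), $\|\tilde u_{a,j}\|_3\le2\|u_{a,j}\|_3+\frac2d\sum_l\|u_{a,l}\|_3$, so $\sum_{a,j}\|\tilde u_{a,j}\|_3^3\le C\mathcal L$. By Step 2, the distribution function of $S_u$ is uniformly within $C\mathcal L$ of that of a Gaussian with mean $O(\mathcal L)$ and variance $1+O(\mathcal L)$. The latter is uniformly within $C\mathcal L$ of $\Phi$. As $\mathbb P(S\ne S_u)\le\mathcal L$, the theorem follows. $\square$

We make three remarks. First, $\mathcal L$ is exactly the quantity in the bound of Osipov (1966) and Feller (1968) for independent summands. Orthogonality therefore costs only a universal factor.

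Second, (1) is optimal for every $d\ge3$ and $n\ge1$, even among even integrands. Let $1/N\le\eta\le1/2$, and let $\Omega$ be a sublevel set of $\theta\mapsto\sum_j\theta_j^4$ with measure $\eta$. The function $f=\mathbf 1_\Omega$ is invariant under permutations and sign changes of the coordinates, so $P_2f=0$. The right-hand side of (1) is then of order $(N\eta)^{-1/2}$. On the other hand, $N\hat I_N$ is an integer, and its variance is of order $N\eta$ by (5). The distribution function of $Z$ is thus constant on an interval containing $0$ whose length is of order $(N\eta)^{-1/2}$. Hence the left-hand side of (1) is at least $c(N\eta)^{-1/2}$.

Third, $f_*$ cannot be replaced by $f-I$ in (1). Adding a large $q\in\mathcal H_2$ to $f$ leaves the error unchanged, while by (3) it brings $\|f-I\|_3/\|f-I\|_2$ below $3$. This would contradict the lower bound just given.

### 4.2 A necessary and sufficient condition

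When $\mathcal L$ is not small, the error may be far from Gaussian. In large dimensions, it still behaves like a sum of independent variables.

**Proposition 6.** *In the setting of Theorem 5, let $Z'=V^{-1/2}\sum_{a,j}\tilde f_{a,j}(Y_{a,j})$, where the $Y_{a,j}$ are i.i.d. uniform on the sphere. For all $t\in\mathbb R$,*

$$\big|\mathbb Ee^{\mathrm itZ}-\mathbb Ee^{\mathrm itZ'}\big|\le Ct^2e^{Ct^2}d^{-1/3}.$$

*In particular, consider UnifOrtho along any sequence $(d,n,f)$ with $d\to\infty$ and $\tau=\|f_*\|_2>0$. Then $Z$ converges in law to $\mathcal N(0,1)$ if and only if, for every $\eta>0$,*

$$\tau^{-2}\int f_*^2\,\mathbf 1_{|f_*|>\eta\tau\sqrt N}\longrightarrow0.\tag{15}$$

**Proof:** Take one frame and the notation of Step 1 above, without assuming third moments. We show that

$$|\mathbb Ee^{\mathrm iS}-T_0|\le Cs^2e^{Cs^2}d^{-1/3}.\tag{16}$$

This is trivial if $s^2>d/64^2$. Otherwise $\varepsilon\le s/\sqrt d\le1/64$, and $A\le e^{s^2/8}$. Combining (13), (3) and $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^{4/3}$ gives

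$$\delta\le4d^{-1/2}\sum_jv_j^{2/3}\le4d^{-1/6}s^{4/3}\le s.$$

Proposition 4 with $m=2$ now yields (16). Apply (16) to $t\tilde f_{a,j}/\sqrt V$, telescope over the frames, and use (5). This proves the first assertion.

By Lévy's continuity theorem, $Z$ and $Z'$ have the same limit laws as $d\to\infty$. For *UnifOrtho*, $Z'$ is a sum of $N\to\infty$ centered i.i.d. variables, and $\operatorname{Var}Z'\to1$ by (5). The Lindeberg–Feller theorem says that $Z'$ converges to $\mathcal N(0,1)$ exactly when (15) holds. $\square$

### 4.3 Tail probabilities

Confidence levels close to one require a bound on the relative error in the tail.

**Theorem 7.** *In the setting of Theorem 5, suppose that $\int|\tilde f_{a,j}|^k\le k!\,K^{k-2}\int\tilde f_{a,j}^2$ for all $a,j$ and all integers $k\ge3$. Let $\Delta=\sqrt V/K$. Then the cumulants of $Z$ satisfy*

$$|\kappa_k(Z)|\le(k-2)!\,(C/\Delta)^{k-2},\qquad k\ge3.\tag{17}$$

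*Consequently,*

$$\mathbb P(Z\ge x)\le\exp\Big(-\frac{x^2}{2(1+Cx/\Delta)}\Big)\qquad\text{for }x\ge0,\tag{18}$$

$$\left|\frac{\mathbb P(Z\ge x)}{1-\Phi(x)}-1\right|\le\frac{C(1+x^3)}\Delta\qquad\text{for }0\le x\le c\min(\Delta,\Delta^{1/3}).\tag{19}$$

**Proof:** Consider one frame with a reduced family $f_1,\dots,f_d$, and let $S=\sum_jf_j(X_j)$. The assumption with $k=4$ gives $\|f_j\|_2^2\le24K^2$. Hence $\|f_j\|_r\le5rK$ for all integers $r\ge2$. Let $\eta$ be a small universal constant and $\varrho=\eta/(5K)$. For $|z|\le\varrho$, Proposition 3 with all $b_j=1$ gives

$$\log\mathbb E|e^{zS}|\le\frac12\sum_j\log\int e^{2\operatorname{Re}(z)f_j}\le\frac{s^2}2\sum_{k\ge2}(2\varrho)^kK^{k-2}\le4\varrho^2s^2.\tag{20}$$

We next show that $\mathbb Ee^{zS}\ne0$ on this disc. To do so, we use (2) to make $\delta$ vanish, much as one rescales a matrix to be doubly stochastic before approximating its permanent (McCullagh, 2014).

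Fix $z$. For a complex $q\in\mathcal H_2$ with $\|q\|_2\le\eta$, let $u_j=zf_j-q$. By (3), $\|u_j\|_r\le2r\eta$ for integers $r\ge2$. Therefore

$$\|e^{u_j}-1-u_j\|_2\le\sum_{l\ge2}\frac{(4l\eta)^l}{l!}\le C\eta^2.$$

It follows that $m_j=\int e^{u_j}=1+O(\eta^2)$, and that the centered function $h_j=e^{u_j}/m_j-1$ satisfies $\|h_j-u_j\|_2\le C\eta^2$. Since $\frac1d\sum_jP_2u_j=-q$, the continuous map

$$q\longmapsto q+\frac1d\sum_jP_2h_j$$

takes values of norm at most $C\eta^2\le\eta$. By Brouwer's theorem, it has a fixed point in the ball $\|q\|_2\le\eta$. At that point, $\delta=0$ and $\varepsilon\le C\eta$. By (2) and Proposition 4 with all $\alpha_j=1$,

$$\mathbb Ee^{zS}=\Big(\prod_jm_j\Big)\,\mathbb E\prod_j(1+h_j(X_j))=\big(1+O(\eta^2)\big)\prod_jm_j\ne0.$$

Thus $\mathbb Ee^{zS}$ has a holomorphic logarithm on $|z|<\varrho$ that vanishes at $0$. Its real part is bounded above by (20). Carathéodory's coefficient inequality gives $|\kappa_k(S)|\le8\,k!\,s^2\varrho^{2-k}$. Cumulants add over independent frames, so (17) follows from (5).

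After enlarging $C$, (17) gives $\log\mathbb Ee^{tZ}\le t^2/(2(1-Ct/\Delta))$ for $0\le t<\Delta/C$. Markov's inequality with $t=x/(1+Cx/\Delta)$ proves (18).

For (19), we use a theorem of Rudzkis et al. (1978), in the form of Döring et al. (2022, Theorem 2.1). It states that if a standardized variable $Z$ satisfies $|\kappa_k(Z)|\le(k-2)!/\Delta_0^{k-2}$ for all $k\ge3$, then for $0\le x\le c\Delta_0$,

$$\frac{\mathbb P(Z\ge x)}{1-\Phi(x)}=e^{O(x^3/\Delta_0)}\Big(1+O\Big(\frac{1+x}{\Delta_0}\Big)\Big).$$

Taking $\Delta_0=\Delta/C$ concludes the proof. $\square$

The same bounds hold for $-Z$. For *UnifOrtho*, the variance in (18) and (19) is the exact one, given by (4). Inequality (7) alone leads to a Bernstein bound with $2\|f_*\|_2^2/N$ in its place, and does not give (19).

## 5 The sliced Wasserstein distance

Let $1\le p\le2$, and let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite $p$-th moments. Write $\theta_\#\mu$ for the image of $\mu$ under $x\mapsto\theta^Tx$, and $w(\theta)=W_p(\theta_\#\mu,\theta_\#\nu)$. Then $SW_p^p(\mu,\nu)$ is the integral of $f=w^p$. Define

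$$m=\frac1{\sqrt d}\sum_{\pi\in(\mu,\nu)}\ \sup_{\theta\in\mathbb S^{d-1}}\Big(\int|\theta^Tx|^p\,\mathrm d\pi(x)\Big)^{1/p},\qquad B=m\,\big(SW_p(\mu,\nu)+m\big)^{p-1}.$$

**Corollary 8.** *Assume $\tau=\|f_*\|_2>0$, and let $\gamma=(B/\tau)\log(e+B/\tau)$. The standardized error $Z$ of the UnifOrtho estimator of $SW_p^p(\mu,\nu)$ satisfies*

$$\sup_x|\mathbb P(Z\le x)-\Phi(x)|\le C\gamma/\sqrt N.$$

*It also satisfies (18) and (19) with $\Delta=c\sqrt N/\gamma$.*

**Proof:** By the triangle inequality for $W_p$, the function $w$ is $m\sqrt d$-Lipschitz. Let $\bar w=\int w\le SW_p(\mu,\nu)$. Lévy's concentration inequality on the sphere (Meckes, 2019, Chapter 5) gives $\|w-\bar w\|_r\le C\sqrt r\,m$ for $r\ge2$. Moreover,

$$|w^p-\bar w^p|\le2\bar w^{p-1}|w-\bar w|+2|w-\bar w|^p.$$

Hence $\|f-I\|_r\le CrB$, and then $\|f_*\|_r\le CrB$ by (3).

Let $\vartheta=1/(2\log(e+B/\tau))$. For $k\ge3$, put $r=2+(k-2)/\vartheta\le k/\vartheta$. By Hölder's inequality,

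$$\int|f_*|^k\le\tau^{2-2\vartheta}\|f_*\|_r^{k-2+2\vartheta}\le\tau^2\Big(\frac{CkB}\vartheta\Big)^{k-2}\Big(\frac{CkB}{\vartheta\tau}\Big)^{2\vartheta}.$$

The last factor is at most $Ck$, and $k^{k-1}\le e^kk!$. Thus $\int|f_*|^k\le k!\,(C\gamma\tau)^{k-2}\tau^2$. Now apply (1), and Theorem 7 with $K=C\gamma\tau/N$, noting that $V\ge3\tau^2/(8N)$. $\square$

If $\tau=0$, the estimator is exact. The factor $\gamma$ depends on the two measures, but it need not grow with $d$. For instance, take $p=1$, $\mu=\delta_0$ and $\nu=\delta_{e_1}$. Then $f(\theta)=|\theta_1|$ and $B=d^{-1/2}$. As $d\to\infty$, $d\tau^2$ tends to the squared $L^2$ distance from $|\zeta|$ to the span of $1$ and $\zeta^2$, where $\zeta\sim\mathcal N(0,1)$. This limit is $1-3/\pi>0$, so a single frame achieves the rate $d^{-1/2}$.

## 6 Discussion

Our results show that the effective sample size in the normal approximation of *UnifOrtho* is the number of nodes, however few matrices they come from. In large dimensions, its error has the same limit laws as that of i.i.d. sampling with the ideal control variate $P_2f$, which never has to be computed.

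This justifies the usual Gaussian confidence interval, even with one frame. Suppose that $d\to\infty$, that (15) holds, and that $\|f-I\|_4^4=o(N)\|f-I\|_2^4$. Applying (5) to $f$ and $(f-I)^2$ shows that the empirical variance of the $N$ evaluations, divided by $\|f-I\|_2^2$, tends to $1$ in probability. Since $N\operatorname{Var}\hat I_N\le(1+3/d)\|f-I\|_2^2$, the interval computed as if the nodes were i.i.d. has at least its nominal coverage asymptotically.

We have not optimized the universal constants, and the values given by our proofs are too large for numerical use. Finding practical constants is one open question. Another is whether (1) has an analogue for the randomly rotated designs of higher strength studied by Clément and Steinerberger (2026). These lack the block structure used in Proposition 3.

## A Appendix

Both facts below are classical. We include short proofs in our normalization.

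### A.1 Moments of quadratic harmonics

Let $q\in\mathcal H_2$ be real and let $\zeta\sim\mathcal N(0,I_d)$. The variable $q(\zeta)$ lies in the second Wiener chaos. Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\|q(\zeta)\|_{L^r}\le(r-1)\|q(\zeta)\|_{L^2}$ for $r\ge2$. Since $|\zeta|$ and $\zeta/|\zeta|$ are independent,

$$\|q(\zeta)\|_{L^r}=\big\||\zeta|^2\big\|_{L^r}\|q\|_r.$$

The first factor on the right increases with $r$, which proves the first inequality in (3). For complex $q$, use $\|q\|_r^2\le\|\operatorname{Re}q\|_r^2+\|\operatorname{Im}q\|_r^2$. The second inequality follows from

$$\|P_2g\|_2^2\le\|g\|_{3/2}\|P_2g\|_3\le2\|g\|_{3/2}\|P_2g\|_2.$$

### A.2 Averages over random subspaces

Let $E$ be a uniform random subspace of dimension $b$. Given $E$, let $U,U'$ be independent and uniform on its unit sphere, and let $\xi=U^TU'$. The law of $(U,U')$ is rotation invariant. The Funk–Hecke formula (Dai and Xu, 2013, Chapter 1) therefore gives

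$$\mathbb E|Rg(E)|^2=\mathbb E\big[g(U)\overline{g(U')}\big]=\sum_{\ell\ge0}\mathbb E[G_\ell(\xi)]\,\|P_\ell g\|_2^2,$$

where $G_\ell$ is the Gegenbauer polynomial of parameter $(d-2)/2$, normalized by $G_\ell(1)=1$.

The variable $\xi$ is symmetric, so the odd terms vanish. Its even moments are $\mathbb E\xi^{2l}=(1/2)_l/(b/2)_l$. In even degree,

$$G_{2m}(t)=(-1)^m\lambda_{2m}\sum_{l=0}^m\frac{(-m)_l\,(m+d/2-1)_l}{(1/2)_l\,l!}\,t^{2l}.$$

Taking expectations and applying the Chu–Vandermonde identity,

$$\mathbb E[G_{2m}(\xi)]=(-1)^m\lambda_{2m}\frac{(1-m-(d-b)/2)_m}{(b/2)_m}=\lambda_{2m}\frac{((d-b)/2)_m}{(b/2)_m}=\rho_m(b).$$

Hence $\mathbb E|Rg(E)|^2=\|g\|_{(b)}^2$.
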